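# A Criterion for Singular Models to Factor through Regular Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin expressed the generalized BIC of a singular model in terms of a fiber ideal, assuming that the model factors through a regular one. We ask which models do. We prove that a compact analytic model factors through regular models of every finite smoothness if and only if the derivatives of its density along each fiber span a finite-dimensional space in each order. This is also equivalent to the existence of $O(\log N)$-bit statistics which are sufficient up to any given power of the sample size $N$. For mixtures of $H$ unit normals with weights above a small positive constant, the smallest regular model of class $C^k$ has dimension exactly $(3k-1)(2^{H-1}-1)+1$.

## 1 Introduction

Watanabe's generalized BIC [14] penalizes a singular model by

$$\lambda\log N-(\theta-1)\log\log N,$$

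and the difficulty in using it lies in finding $(\lambda,\theta)$. Lin [9] considered models $p_\omega$, $\omega\in\Omega$, which *factor through a regular model*. This means that

$$p_\omega=\bar p_{u(\omega)}$$

for an identifiable family $\bar p_y$ with positive definite Fisher information. He showed that $(2\lambda,\theta)$ is then the real log canonical threshold of the fiber ideal $\langle u(\omega)-\hat u\rangle$. In his discrete and Gaussian examples, the regular model is known in advance. For a normal mixture or a neural network there is no evident candidate. When does one exist, and how large must it be?

The chain rule gives a necessary condition. If $\bar p_y$ is $n$ times continuously differentiable, then for each $q$ in the model the space

$$V_n(q)=\operatorname{span}\{\partial^\alpha p_\omega \mid |\alpha|\le n,\ \omega\in\Omega,\ p_\omega=q\}$$

is finite-dimensional. We say that a model is of *finite type* if all the $V_n(q)$ are finite-dimensional. Our main theorem says that there is no other obstruction: a compact analytic model of finite type factors through a regular model of class $C^k$ for every finite $k$. This covers all identifiable analytic models, however degenerate their Fisher information, and identifiable mixtures with weights bounded below. The theorem also shows that finite type holds exactly when the sample can be stored in $O(\log N)$ bits with a loss of information below any given power of $N$.

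The regular model can be much larger than the singular one. A mixture of $H$ unit normals has $2H-1$ parameters and is determined by $2H-1$ moments [10, 15]. When the weights are bounded below by a small constant, we show that the least dimension of a regular model of class $C^k$ containing it is

$$(3k-1)(2^{H-1}-1)+1.$$

This equals $2^H-1$ already for $k=1$. For $H\ge2$ it is unbounded in $k$, so the main theorem cannot be extended to $k=\infty$.

Earlier finite-dimensional descriptions of such models do not place them inside a regular model. They include finitely generated ideals at a fixed true distribution [14], local approximations of mixtures [11], and Plummer's charts of finitely many expectations [13]. For mixtures with *fixed* positive weights, the moments generate a finitely generated algebra [3]. An infinite-dimensional $V_1$ is familiar from testing problems with a parameter that is absent under the null hypothesis [4]. Hayashi and Tan [8] found the memory needed by approximately sufficient statistics in regular models.

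The closest geometric result is the composite function theorem of Bierstone, Milman and Pawłucki [2]. For a fixed proper analytic map $u$, it says that a function which is formally composite with $u$ to high enough order is a $C^k$ function of $u$. The required order depends on $u$, whereas we must enlarge $u$ to reach a given order, so their theorem does not apply directly. We borrow their induction on dimension and enlarge $u$ at each step.

## 2 Analytic Maps into Banach Spaces

In this section, we prove the geometric statement behind the main theorem. *Definable* means globally subanalytic, and a map is *$k$-flat* on a set if its derivatives of order at most $k$ vanish there. We use the following standard facts.

**(F1)** Choices from nonempty definable families can be made definably. Finitely many definable maps on a compact definable set $Z$ are $C^k$ on a $C^k$ manifold $Z\setminus Z'$, where $Z'$ is compact, definable and of smaller dimension. Closed definable sets are zero sets of definable $C^k$ functions [5].

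**(F2)** If $g,h\ge0$ are continuous and definable on a compact set and $h^{-1}(0)\subset g^{-1}(0)$, then $g^\kappa\le Ch$ for some integer $\kappa\geq1$. One $\kappa$ serves for a whole definable family. If $A,Z'$ are compact and definable, a continuous definable function on $A\setminus Z'$ is $O(\operatorname{dist}(\cdot,Z')^{-L})$ for some $L$ [5].

**(F3)** A compact definable set is a finite union of analytic images of closed cubes [1, Theorem 0.1].

**(F4)** Let $u$ be continuous and definable on a compact set $\Omega$. Then $u(\Omega)$ is a finite union of connected analytic manifolds $T$, each with the property that $u^{-1}(T)$ is covered by analytic sections of $u$ over $T$ [2, Theorem 4.1].

**(F5)** Given any family of analytic functions on a neighborhood of a compact set, a finite subfamily has the same common zeros in that set [7].

Let $\Omega\subset\mathbb R^d$ be compact and definable, and let $P$ be an analytic map from a neighborhood of $\Omega$ to a Banach space $B$. We define $V_n(q)$ and finite type as in the introduction, with $P(\omega)$ in place of $p_\omega$. Fix a set $\Lambda$ of continuous linear functionals separating the points of $B$. A *projection* is a map $\pi:B\to\mathbb R^m$ whose components lie in $\Lambda$.

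**Lemma 2.1.** *Some projection $\pi_0$ is injective on $P(\Omega)$. If $P$ is of finite type, then for each $n$ some projection is injective on all the spaces $V_n(q)$.*

*Proof.* For the first claim, apply (F5) to the functions $\ell(P(\omega)-P(\omega'))$, $\ell\in\Lambda$.

For the second, note that vectors $v_1,\dots,v_j$ are dependent if and only if all determinants $\det(\ell_a(v_b))$ with $\ell_a\in\Lambda$ vanish. Apply (F4) to $\pi_0P$. Over each manifold $T$, the space $V_n$ is spanned by the values of a family of analytic maps $T\to B$. Hence $\{\dim V_n\le D\}$ is a common zero set of analytic functions on $T$. These sets cover $T$ as $D$ varies. By Baire's theorem one of them has an interior point, and so equals $T$. Thus $\dim V_n(q)$ has a bound $D$ independent of $q$.

For each $j\le D$ and each $\alpha_1,\dots,\alpha_j$ of order at most $n$, apply (F5) to the functions $\det(\ell_a(\partial^{\alpha_b}P(\omega_b)))$ on $\Omega^j$. The finitely many functionals obtained form a projection which preserves the independence of any $j\le D$ such derivatives. □

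**Proposition 2.2.** *If $P$ is of finite type, then for every $k\geq1$ there are a projection $\pi$ and a $C^k$ map $G:\mathbb R^m\to B$ such that $P=G\circ\pi\circ P$ on $\Omega$.*

*Proof.* By (F3) and the chain rule, we may assume that $\Omega$ is a finite disjoint union of closed cubes. Put $u_0=\pi_0P$, and write $\Omega_z$ and $\Omega_Z$ for the preimages in $\Omega$ of a point $z$ and a set $Z$. We prove the following for compact definable $Z\subset u_0(\Omega)$, by induction on $\dim Z$:

*For every $k$ there are $\pi$ and $G\in C^k$ such that $P-G\pi P$ is $k$-flat on $\Omega_Z$.*

For $Z=\emptyset$ take $G=0$. The case $Z=u_0(\Omega)$ is the proposition.

*Step 1: interpolation on fibers.* By (F2), there are $\kappa$ and a definable function $c$ with

$$\operatorname{dist}(\omega,\Omega_z)^\kappa\le c(z)\,|u_0(\omega)-z|,\qquad \omega\in\Omega,\ z\in Z. \tag{1}$$

Let $n=\kappa(k+1)$, let $\pi_1$ be injective on all $V_n(q)$, and put $u_1=\pi_1P$.

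For $z\in Z$, consider the functionals $h\mapsto\partial^\alpha(h\circ u_1)(\omega)$ on real polynomials of degree at most $n$, where $\omega\in\Omega_z$ and $|\alpha|\le n$. Choose definably a basis of their span, given by points $\sigma_i(z)$ and indices $\alpha_i(z)$, together with dual polynomials $h_i(z,\cdot)$. Pad the list with zero polynomials to make its length constant. If a $B$-valued map $\mathcal E$ agrees to order $n$ on $\Omega_z$ with a polynomial in $u_1$ of degree at most $n$, then

$$\mathcal E-\sum_i h_i(z,u_1)\,\partial^{\alpha_i}\mathcal E(\sigma_i(z))\quad\text{is $n$-flat on }\Omega_z, \tag{2}$$

because the basis functionals annihilate it.

By (F1), remove a smaller-dimensional $Z'$ so that $S=Z\setminus Z'$ and the maps $c,\sigma_i,\alpha_i,h_i$ on it are $C^{k+1}$. In particular, the $\alpha_i$ are locally constant. The nearest point map $\rho$ onto $Z$ is $C^k$ and $S$-valued on a bounded definable open set $W\supset S$ disjoint from $Z'$. By (F1), there is a definable $C^k$ function $\chi$ on the complement of $Z'$ which equals $1$ near $S$ and has its support in $W$.

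Let $\delta(y)=\min(1,\operatorname{dist}(y,Z'))$. By (F2), the derivatives up to order $k$ of $\chi$, of $\sigma_i\circ\rho$ and of the coefficients of $h_i(\rho(y),\cdot)$ are $O(\delta^{-L})$ on the support of $\chi$. If $Z'\neq\emptyset$, then (F2) and the inequality $\delta(\rho(y))\le2\delta(y)$ also give

$$\operatorname{dist}\big(\sigma_i(\rho(y)),\Omega_{Z'}\big)^{\kappa'}=O(\delta(y)) \tag{3}$$

for some $\kappa'$. If $Z'=\emptyset$, put $\kappa'=1$.

*Step 2: the correction.* With these exponents fixed, apply the induction hypothesis to $Z'$ with an order $k'\geq n+k+\kappa'(L+2)$. We get $\pi'$ and $G'\in C^{k'}$ such that $\mathcal E=P-G'\pi'P$ is $k'$-flat on $\Omega_{Z'}$. Define

$$G''(y,v)=\chi(y)\sum_i h_i(\rho(y),v)\,\partial^{\alpha_i}\mathcal E\big(\sigma_i(\rho(y))\big).$$

By (3) and Taylor's theorem, the derivatives of $\mathcal E$ up to order $n+k$ are $O(\delta^{L+2})$ at $\sigma_i(\rho(y))$. So those of $G''$ up to order $k$ are $O(\delta^2)$, locally uniformly in $v$. Extended by zero, $G''$ is therefore $C^k$, and it is $k$-flat where $y\in Z'$. Take $\pi=(\pi',\pi_0,\pi_1)$ and $G=G'+G''$. The new error $\mathcal E-G''(u_0,u_1)$ is $k$-flat on $\Omega_{Z'}$.

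*Step 3: flatness over $S$.* Let $z=\pi_0q\in S$ with $q\in P(\Omega)$. Choose a linear map $R$ such that $R\pi_1$ is the identity on $V_n(q)$. Then $P$ and $Ru_1$ agree to order $n$ on $\Omega_z$, and hence so do $\mathcal E$ and $(R-G'\pi'R)\circ u_1$. Since $u_1$ is constant on $\Omega_z$, we may replace $R-G'\pi'R$ by a Taylor polynomial. Thus (2) applies to $\mathcal E$.

Now let $\omega\in\Omega$ tend to $\omega_0\in\Omega_S$, and put $z=\rho(u_0(\omega))$. The new error at $\omega$ is the value of the map in (2). By (1), this value is

$$O\big(\operatorname{dist}(\omega,\Omega_z)^n\big)=O\big(|u_0(\omega)-z|^{k+1}\big)=O\big(|\omega-\omega_0|^{k+1}\big).$$

As $\Omega$ is a union of cubes, the error is $k$-flat at $\omega_0$. □

## 3 Models of Finite Type

We now turn to statistical models. Let $\Omega\subset\mathbb R^d$ be compact, definable and equal to the closure of its interior. A family of positive densities $p_\omega$, $\omega\in\Omega$, is an *analytic model* if the following hold for each $\omega_0$, with $q=p_{\omega_0}$, and each $1\le s<\infty$.

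**(A1)** Near $\omega_0$, the map $\omega\mapsto p_\omega/q$ extends to an analytic map into $L^s(q)$.

**(A2)** There is $E\in L^s(q)$ with $q/p_\omega\le E$ for all $\omega\in\Omega$ near $\omega_0$.

The extensions are unique as germs, so they patch together. In particular, $p_\omega$ is analytic as a map into $L^1$, and we form $V_n(q)$ there. Any analytic map into the interior of the natural parameter space of an exponential family gives an analytic model.

A family of positive densities $\bar p_y$ on an open set $U\subset\mathbb R^m$ is *regular of class $C^k$* if it satisfies three conditions: it is identifiable; locally $\bar p_y/q$ and $\log(\bar p_y/q)$ are $C^k$ maps into $L^4(q)$ for some density $q$; and the covariance matrix of the score is positive definite. For $k\ge2$ this matrix is the Hessian of the Kullback-Leibler distance, as in [9]. A model *factors* through $\bar p_y$ if $p_\omega=\bar p_{u(\omega)}$ for a continuous $u:\Omega\to U$. Our results against factoring use only that $\bar p_y$ is an injective $C^k$ immersion into $L^1$.

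Finally, a *summary of size $M$ and error $\delta$* consists of a possibly randomized statistic $T(x_1,\dots,x_N)$ with $M$ values, and distributions $R_t$ on samples, such that

$$\Big\|\sum_t P^N_\omega(T=t)\,R_t-P^N_\omega\Big\|\le\delta\qquad\text{for all }\omega\in\Omega.$$

Here $P_\omega^N$ is the law of the sample and the norm is the total variation norm. These are the blind codes of [8], with the worst-case error in place of the average.

**Theorem 3.1.** *For an analytic model, the following are equivalent.*

*(a) For every finite $k$, it factors through a regular model of class $C^k$.*

*(b) It is of finite type.*

*(c) For every $a>0$, it has summaries with error $O(N^{-a})$ and $\log M=O(\log N)$.*

*In (a), one can take $u(\omega)=(P_\omega(A_1),\dots,P_\omega(A_m))$ for a finite partition $A_0,\dots,A_m$ of the sample space.*

*Proof.* Fix a smooth function $\psi\ge1/4$ which is constant for $t\le0$ and equals $t$ for $t\ge1/2$. The derivatives of $\psi$ and $\log\psi$ are bounded. By Taylor's theorem and Hölder's inequality, composition with either function is a $C^k$ map $L^{(k+1)s}(q)\to L^s(q)$. Consequently, if $g_y$ is $C^k$ into $L^s(q)$ and $g_y\ge1/E$ with $1\le E\in L^s(q)$, then for large $s$

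$$\log g_y=\log\psi(Eg_y)-\log E\quad\text{is $C^k$ into }L^{s/(2k+2)}(q). \tag{4}$$

*(a) implies (b).* Let $q=\bar p_{y_0}$ lie in the model. Since $\bar p_y$ is an immersion, there is a continuous linear map $\pi:L^1\to\mathbb R^m$ such that $\pi\bar p_y$ is a $C^k$ coordinate system near $y_0$. In these coordinates,

$$p_\omega=\bar p_{\pi p_\omega} \tag{5}$$

for $\omega\in\Omega$ near the fiber of $q$. Differentiate on the interior of $\Omega$ and pass to the limit. This shows that $V_k(q)$ lies in the span of the $\partial^\beta\bar p_{y_0}$ with $|\beta|\le k$.

*(b) implies (a).* Fix $k$ and a large $s$. As functionals we use integrals over events. Let $\pi_0$ be as in Lemma 2.1. For $q$ in the model, (A1) and (A2) hold on a neighborhood of the fiber of $q$. Hence they hold on the set of $\omega$ for which $\pi_0p_\omega$ lies in a small closed ball about $\pi_0q$. Apply Proposition 2.2 to $p_\omega/q\in L^s(q)$ on this set.

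Finitely many of the open balls, with centers $\pi_0q_i$, cover the image of the model. The events used generate a finite partition $A_0,\dots,A_m$, whose cells we may assume are not null. Define $u$ as in the statement. We now have open sets $U_i$ covering $u(\Omega)$, functions $E_i\in L^s(q_i)$, and $C^k$ maps $G_i:\mathbb R^m\to L^s(q_i)$ such that

$$G_i(u(\omega))=p_\omega/q_i\ge1/E_i\qquad\text{whenever }u(\omega)\in U_i.$$

Let $\chi_i$ be a smooth partition of unity near $u(\Omega)$ with compact supports in the $U_i$. Write $y_0=1-y_1-\dots-y_m$ and set

$$\tilde p_y=\sum_i\chi_i(y)\,q_i\,\frac{\psi(E_iG_i(y))}{E_i},\qquad \bar p_y=\frac{y_j\,\tilde p_y}{\int_{A_j}\tilde p_y}\ \text{ on }A_j.$$

For $y$ near $u(\Omega)$, this is a positive density, and $\bar p_{u(\omega)}=p_\omega$.

To check smoothness near $u(\omega)$, put $q=p_\omega$. Only indices with $u(\omega)\in U_i$ contribute, and for these both $q/q_i$ and $q_i/q$ lie in $L^s(q_i)$. By Hölder's inequality, $\bar p_y/q$ is locally $C^k$ into $L^{s'}(q)$ and bounded below by some $1/E$ with $E\in L^{s'}(q)$. Here $s'$ depends only on $s$ and $k$ and tends to infinity with $s$. So (4) gives the required smoothness. Lastly, the identities $\int_{A_j}\bar p_y=y_j$ show that the family is identifiable and that its scores are linearly independent.

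*(b) implies (c).* We store derivatives of the log-likelihood at a rough estimate, as is classical for regular models [12]. Put $\delta=N^{-a}$ and $\tau=N^{-1/4}$. Choose $k$, independent of $N$, with $(N/\delta)^dN\tau^k\le\delta^2$, and take the regular model just constructed. Since $\|P^N_\omega-P^N_{\omega'}\|=O(N|\omega-\omega'|)$, it suffices to achieve error $O(\delta)$ on a $\delta/N$-net $\Omega_N\subset\Omega$ with $O((N/\delta)^d)$ points.

Let $Y_N$ be a maximal $\tau$-separated subset of $u(\Omega)$. Say that $y\in Y_N$ and $\omega$ are *near* if $|y-u(\omega)|\le3\tau$. Each $\omega$ is near a bounded number of points $y$. Let $\hat y\in Y_N$ be closest to the vector of empirical cell frequencies. By Hoeffding's inequality, $\hat y$ is near the true parameter except with probability $O(\delta)$.

Put $S_{y,\beta}=\sum_i\partial^\beta\log\bar p_y(x_i)$. For $\omega'$ near $y$, write

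$$\sum_i\log\frac{p_{\omega'}(x_i)}{\bar p_y(x_i)}=\sum_{1\le|\beta|<k}S_{y,\beta}\frac{(u(\omega')-y)^\beta}{\beta!}+e_{y,\omega'}. \tag{6}$$

If $\omega$ is also near $y$, then Taylor's theorem and the Cauchy-Schwarz inequality give $\mathbb E_\omega|S_{y,\beta}|=O(N)$ and $\mathbb E_\omega|e_{y,\omega'}|=O(N\tau^k)$. These bounds are uniform by compactness.

Let $T$ report failure if some $|S_{\hat y,\beta}|$ exceeds $N/\delta$, or if $|e_{\hat y,\omega'}|>\delta$ for some $\omega'\in\Omega_N$ near $\hat y$. Otherwise, let $T$ record $\hat y$ and the $S_{\hat y,\beta}$ rounded to multiples of $\delta$. The number of values is polynomial in $N$. Let $R_t$ be the law of a sample from $\bar p_{\hat y}$ conditioned on $T=t$, and let it be arbitrary in case of failure.

Fix $\omega\in\Omega_N$. By Markov's inequality and a union bound, with probability $1-O(\delta)$ there is no failure and $\hat y$ is near $\omega$. For each such value $t$, formula (6) with $\omega'=\omega$ shows that the log-likelihood ratio varies by $O(\delta)$ on $\{T=t\}$. Hence $\|P^N_\omega(\cdot\mid T=t)-R_t\|=O(\delta)$, as required.

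*(c) implies (b).* Suppose that $V_n(q)$ is infinite-dimensional. By (4), $l_\omega=\log(p_\omega/q)$ extends near the fiber of $q$ to a $C^{n+1}$ map into $L^s(q)$, for any given $s$. On the fiber, each $\partial^\alpha p_\omega/q$ with $|\alpha|\le n$ is a polynomial of degree at most $n$ in the derivatives of $l_\omega$ up to order $n$. So these derivatives also span an infinite-dimensional space. Given $D$, choose $g_j=\partial^{\alpha_j}l_{\omega_j}$, with $\omega_j$ in the fiber and $|\alpha_j|\le n$, such that $1,g_1,\dots,g_D$ are linearly independent.

The function $h\mapsto\min_{\omega\in\Omega}\max_{|\omega'-\omega|\le h}\operatorname{dist}(\omega',\mathbb R^d\setminus\Omega)$ is continuous, definable, and positive for $h>0$. By (F2), there is thus a $\kappa\ge1$, depending only on $\Omega$, with the following property. For large $N$ and $\eta=N^{-\kappa}$, the set $\Omega$ contains a translate of the grid $\eta\{0,\dots,n\}^d$ within $O(1/N)$ of each $\omega_j$. Let $\Delta_j$ be the difference quotient of $l_\omega$ of order $\alpha_j$ on this grid. Then

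$$\|\Delta_j-g_j\|_{L^1(q)}=O(1/N). \tag{7}$$

Take summaries with error $\delta=O(N^{-2n\kappa-1})$. This exponent does not depend on $D$. Draw the sample from $q$. For a grid point $\omega$, let $L=\prod_ip_\omega(x_i)/q(x_i)$ and $\bar L=\mathbb E(L\mid T)$. We have $\mathbb E(L-1)^2=(1+O(N^{-2}))^N-1\to0$, so $L$ and $\bar L$ tend to $1$ in probability.

The divergence $\int\sqrt{dP^2+dQ^2}$ does not increase under Markov kernels, and it is $1$-Lipschitz in each argument. With $\Phi(t)=\sqrt{1+t^2}$, it follows that

$$2\delta\ge\mathbb E\big[\Phi(L)-\Phi(\bar L)\big]=\mathbb E\big[\Phi(L)-\Phi(\bar L)-\Phi'(\bar L)(L-\bar L)\big]\ge c\,\mathbb E\big[(L-\bar L)^2;\ L,\bar L\le2\big].$$

Since $\delta=o(\eta^{2n})$, we get $\log L-\log\bar L=o_p(\eta^n)$. Now $\sum_i\Delta_j(x_i)$ is a linear combination of boundedly many $\log L$ with coefficients $O(\eta^{-n})$. Together with (7), this shows that

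$$S_N=\sum_{i=1}^N\big(g_1(x_i),\dots,g_D(x_i)\big)$$

differs from a function of $T$ by $O_p(1)$. So, with probability at least $1/2$, it lies in a union of $M$ fixed balls of bounded radius.

The summands are not supported in an affine hyperplane. By Esseen's concentration inequality [6], each ball therefore has probability $O(N^{-D/2})$. Hence $M\ge c_DN^{D/2}$ for every $D$, which contradicts (c). □

Taking $k=2$, we see that the Kullback-Leibler distance to $p_{\omega_0}$ is comparable to $|u(\omega)-u(\omega_0)|^2$, and $u$ is analytic. This comparison is all that the proof of [9, Proposition 3.1] requires. So a model of finite type has a fiber ideal, namely that of one of its histograms, and the same histogram serves for all true distributions and priors.

**Example 3.2.** The obstruction can first appear in any order, as a variant of Osgood's map $(a,ab,abe^b)$ shows. On $[0,1]$, let $g_b(x)=e^{bx}-\int_0^1e^{bt}dt$ and

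$$p_{a,b}(x)=1+a\cos2\pi x+ab\sin2\pi x+a^{k+1}g_b(x),$$

with $|b|\le1$ and $|a|$ small. Put $y=(a,ab)$. The last term equals $y_1^{k+1}\chi(y_2/y_1)\,g_{y_2/y_1}$ for a smooth cutoff $\chi$. This is homogeneous of degree $k+1$ and smooth away from the origin, so the model factors through a regular model of class $C^k$. It does not factor in class $C^{k+1}$, because $V_{k+1}(1)$ contains every $g_b$. We do not have a criterion for factoring in one fixed class $C^k$.

## 4 Mixture Models

Let $f_b$ be an analytic model whose members are linearly independent. Consider the mixtures $\sum_{i=1}^Ha_if_{b_i}$ with all $a_i\ge\epsilon$, where $0<\epsilon<1/H$. At such a mixture $q$, multiplication by $a_if_{b_i}/q$ maps $L^s(f_{b_i})$ boundedly into $L^s(q)$. This gives (A1), and with Jensen's inequality it gives (A2). Along the fiber of $q$, the $b_i$ take only finitely many values, so the model is of finite type and Theorem 3.1 applies.

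From now on, $\phi$ is the standard normal density and $\mathcal M_{H,\epsilon}$ is the model

$$p_\mu(x)=\int\phi(x-b)\,d\mu(b),\qquad \mu=\sum_{i=1}^Ha_i\delta_{b_i},\quad a_i\ge\epsilon,\quad |b_i|\le1.$$

It is analytic also for $\epsilon=0$. In that case, if $H\ge2$, the space $V_1(\phi)$ contains every $\phi(\cdot-b)$. The model then factors through no regular model of class $C^1$, and condition (c) fails.

**Theorem 4.1.** *Let $H,k\ge1$ and $0<\epsilon<2^{1-H}$. The least dimension of a regular model of class $C^k$ through which $\mathcal M_{H,\epsilon}$ factors is*

$$m=(3k-1)(2^{H-1}-1)+1.$$

*It is attained with $u$ equal to the first $m$ moments of $\mu$. In particular, for $H\ge2$ there is no such regular model of class $C^\infty$.*

Both halves of the proof follow the recursion

$$n_H=2,\qquad n_{r-1}=2n_r+3(k-1),$$

whose solution satisfies $n_1=m+1$.

### 4.1 The Lower Bound

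Suppose that $\mathcal M_{H,\epsilon}$ factors through a regular model $\bar p_y$ of class $C^k$ and dimension $m'$. If $p_\mu=\bar p_y$, let $T_\mu$ be the span of $\bar p_y$ and its first derivatives, a space of dimension $m'+1$. The map $f(z)=\phi(\cdot-z)$ is entire with values in $L^1$, and its derivatives at a point are linearly independent. The next lemma, applied to $\mu=\delta_0$, therefore gives $m'\ge m$.

**Lemma 4.2.** *Let $\mu$ have exactly $r\le H$ atoms, all in $(-1,1)$ and of mass greater than $\epsilon$. If the atom $b$ has mass greater than $2^{H-r}\epsilon$, then $f^{(j)}(b)\in T_\mu$ for all $j<n_r$.*

*Proof.* Such a $\mu$ lies in the model, because $2^{H-r}\ge H-r+1$. We use the coordinates $y=(\pi_1p,\dots,\pi_{m'}p)$ of (5) and descending induction on $r$. For $r=H$, differentiate (5) in the weights and locations.

Let $r<H$ and put $l=n_{r+1}$. Translate $z$ so that $b=0$. Let $\ell$ be a continuous functional annihilating $T_\mu$. We must show that $g(z)=\ell(f(z))=\sum g_jz^j$ vanishes to order $2l+3(k-1)$ at zero.

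Write $\pi_0$ for the integral on $L^1$, and $y^*$ for the point representing $p_\mu$. There are unique functions $c_i$ near $y^*$ such that

$$\ell_y=\ell-\sum_{i=0}^{m'}c_i(y)\pi_i$$

annihilates $\bar p_y$ and its first derivatives. They are $C^{k-1}$ and vanish at $y^*$.

Split the atom at $0$ into the roots $z_\pm$ of $z^2-tz-v$, where $v>0$ is small, keeping its mass and mean. The new atoms receive the fractions $\frac12(1\mp t/\sqrt{t^2+4v})$ of the mass. If $|t|\le\gamma\sqrt v$ with $\gamma$ a small constant, both masses exceed $2^{H-r-1}\epsilon$. The new measure is represented by a point

$$y(t,v)=y^*+vA(t,v),$$

where $A$ is a constant multiple of the divided difference $(\pi f)[0,z_+,z_-]$, and so is entire. By induction,

$$(z^2-tz-v)^l\ \text{ divides }\ \ell_{y(t,v)}(f(z))\qquad\text{for real }|t|\le\gamma\sqrt v. \tag{8}$$

Letting $v\to0$ shows that $z^{2l}$ divides $g$.

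Let $c_{i,v}$ be the Taylor polynomial of $c_i$ of degree $k-1$ at $y(0,v)$. For complex $|t|\le1/2$, define the holomorphic function

$$\Psi_v(t)=\frac1{2\pi i}\oint_{|z|=1}\frac{g(z)-\sum_ic_{i,v}(y(t,v))\,\pi_if(z)}{(z^2-tz-v)^l}\,dz.$$

As $v\to0$, it converges uniformly to

$$\Psi_0(t)=\frac1{2\pi i}\oint_{|z|=1}\frac{g(z)\,dz}{z^l(z-t)^l}=\sum_{j\ge0}\binom{l+j-1}{j}g_{2l-1+j}\,t^j.$$

Put $J=3(k-1)$. For real $|t|\le\gamma\sqrt v$ we have $|y(t,v)-y(0,v)|=O(v^{3/2})$. So (8) and Taylor's theorem give $\Psi_v(t)=o(v^{J/2})$ uniformly on this interval. The $\Psi_v$ are uniformly bounded on the disc, so their Taylor polynomials of degree $J$ at zero satisfy the same estimate. Rescaling the interval shows that the coefficient of $t^j$ is $o(v^{(J-j)/2})$ for $j\le J$. Hence $g_{2l-1+j}=0$ for $j\le J$. □

### 4.2 The Upper Bound

Here $\epsilon>0$ is arbitrary. Let $X_r$ be the set of probability measures on $[-1,1]$ with at most $r$ atoms, each of mass at least $\epsilon$. Put $X=X_H$, and note that $X_0=\emptyset$.

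We view $y\in\mathbb C^m$ as a functional on polynomials of degree at most $m$, with $\langle y,1\rangle=1$ and $\langle y,z^j\rangle=y_j$. In expressions such as $|y-\nu|$, a measure stands for its moment vector. Since $m\ge2H-1$, this identifies $X$ with a compact subset of $\mathbb R^m$.

**Proposition 4.3.** *Let $f$ be an entire power series with coefficients in a real Banach space $B$. There is a $C^k$ map $F:\mathbb R^m\to B$ with $F(\nu)=\int f\,d\nu$ for all $\nu\in X$.*

We construct $F$ by dividing $f$ successively by powers of orthogonal polynomials. As in [10, 15], Gauss quadrature converts moments into measures. For a polynomial $p$, let $\|p\|$ be the norm of its coefficient vector and $\|p\|_\mu$ its norm in $L^2(\mu)$. We write $\lesssim$ for inequality up to a constant.

Let $h_r(\nu)$ be the minimum of $\|p\|_\nu^2$ over monic $p$ of degree $r$, and define

$$d_r(y)=\min\Big\{1,\ \min_{\nu\in X}\big(h_r(\nu)+|y-\nu|\big)\Big\},\qquad y\in\mathbb R^m.$$

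The function $d_r$ is $1$-Lipschitz with zero set $X_r$, and $d_r\le d_{r-1}\le d_0=1$.

**Lemma 4.4.** *There is $\epsilon'>0$ with the following property. Let $1\le r\le H$, $\eta=d_{r-1}(y)^{1/2}>0$ and $d_r(y)\le\eta^3/2$. Then there is a probability measure $\mu$ with $r$ atoms $z_i\in[-1,1]$, each of mass at least $\epsilon'$, such that $|y-\mu|\lesssim d_r(y)$ and the polynomial $Q=\prod(z-z_i)$ satisfies $|Q'(z_i)|\ge\eta/2$.*

*Proof.* Let $\nu$ attain $d_r(y)$. Then $h_{r-1}(\nu)\ge\eta^2-|y-\nu|\ge\eta^2/2$, so $\nu$ has at least $r$ atoms. Let $\mu=\sum w_i\delta_{z_i}$ be its $r$-point Gauss quadrature. It agrees with $\nu$ on polynomials of degree less than $2r$, and $\|Q\|_\nu^2=h_r(\nu)$. Division by $Q^2$ gives

$$\Big|\int g\,d\nu-\int g\,d\mu\Big|\lesssim h_r(\nu)\|g\| \tag{9}$$

for polynomials $g$ of bounded degree. Hence $|y-\mu|\lesssim d_r(y)$.

Let $p=Q/(z-z_i)$ and $S=\|p\|_\nu$. Then $w_iQ'(z_i)^2=S^2\ge\eta^2/2$, which bounds $|Q'(z_i)|$ from below. Moreover, $|p|\le S/\sqrt\epsilon$ on the atoms of $\nu$, and $h_r(\nu)\le\eta^3\lesssim S^3$. Applying (9) to $p^3$, we find

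$$w_i^{-1/2}S^3=\Big|\int p^3d\mu\Big|\lesssim\int|p|^3d\nu+h_r(\nu)\lesssim S^3.$$

So $w_i$ is bounded below. □

For a small constant $c\le1/2$, consider the bounded region

$$D_r=\{y\in\mathbb R^m\setminus X_{r-1}\mid d_r(y)\le c\,d_{r-1}(y)^{3/2}\}.$$

Fix $y^*\in D_r$, and let $\eta,\mu,Q$ be given by the lemma at $y^*$. Let $y$ be complex with $|y-y^*|\le c\eta^3$, so that $|y-\mu|\lesssim c\eta^3$.

Lagrange interpolation gives $\|p\|\lesssim\|p\|_\mu/\eta$ when $\deg p<r$. On such polynomials, the form $\langle y,pp'\rangle$ thus differs from $\int pp'\,d\mu$ by $O(c)\|p\|_\mu\|p'\|_\mu$. For small $c$, there is therefore a unique monic $Q_y$ of degree $r$ with $\langle y,Q_yp\rangle=0$ whenever $\deg p<r$. It is holomorphic in $y$ and real for real $y$. The equations $\langle y,(Q_y-Q)p\rangle=-\langle y-\mu,Qp\rangle$ yield

$$\|Q_y\|_\mu=\|Q_y-Q\|_\mu\lesssim|y-\mu|/\eta,\qquad\|Q_y-Q\|\lesssim|y-\mu|/\eta^2. \tag{10}$$

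The nodes $z_i$ are at least $2^{1-r}\eta$ apart. Let $\Gamma$ be the union of the circles of radius $2^{-1-r}\eta$ around them. On $\Gamma$ we have $|Q|\gtrsim\eta^2$, while $|Q_y-Q|\lesssim c\eta^2$ by (10). None of these constants depends on $c$, so we can fix $c$ small enough that

$$|Q_y|\gtrsim\eta^2\ \text{ on }\Gamma,\qquad|Q_y(z_i)|\lesssim\eta^2, \tag{11}$$

and, by Rouché's theorem, $\Gamma$ encloses all roots of $Q_y$.

The functions $d_r$ and $d_{r-1}^{3/2}$ are Lipschitz. A Whitney partition of unity at scale a small multiple of $d_{r-1}^{3/2}$ therefore provides a smooth function $\chi_r$ on $\mathbb R^m\setminus X_{r-1}$, supported in $D_r$, and a constant $c'>0$ such that

$$\chi_r=1\ \text{ where }d_r\le c'd_{r-1}^{3/2},\qquad|\partial^\beta\chi_r|\lesssim d_{r-1}^{-3|\beta|/2}.$$

Set $\chi_r=0$ on $X_{r-1}$.

We now define entire functions $W^r_y(z)$, starting from $W^0_y=f$. For $y$ near $D_r$, divide with remainder,

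$$W^{r-1}_y=Q_y^{n_r}C^r_y+R^r_y,\qquad\deg R^r_y<rn_r,$$

and put

$$W^r_y=W^{r-1}_y-\chi_r(y)R^r_y,\qquad F_r(y)=\chi_r(y)\langle y,R^r_y\rangle.$$

The pairing is defined because $rn_r\le2^{r-1}n_r\le m+1$. Both $W^r_y$ and $F_r$ are smooth in $y$ away from $X_{r-1}$.

We need to know that $W^r_y$ is small near the atoms. Define

$$\xi_r(y,z)=d_r(y)^{1/2}+\inf_{\rho,b}\big(|y-\rho|^{1/2}+|z-b|\big),$$

where $\rho$ runs over the probability measures on $[-1,1]$ and $b$ over their atoms of mass at least $\epsilon'$.

**Lemma 4.5.** *Let $0\le r<H$. For $y\notin X_r$ and $(y,z)$ in any bounded subset of $\mathbb R^m\times\mathbb C$,*

$$\|\partial_y^\beta W^r_y(z)\|\lesssim\xi_r(y,z)^{n_r}\,d_r(y)^{-3|\beta|/2}.$$

*Proof.* The case $r=0$ is clear. For $r\ge1$, write

$$W^r=(1-\chi_r)W^{r-1}+\chi_rQ_y^{n_r}C^r.$$

On the support of $1-\chi_r$ we have $d_{r-1}\lesssim d_r^{2/3}$, so $\xi_{r-1}\lesssim\xi_r^{2/3}$. Since $2n_{r-1}/3\ge n_r$ and $d_r\le d_{r-1}$, the first term satisfies the bound by induction.

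For the second term, work at $y^*\in D_r$ and put $\xi=\xi_r(y^*,z)$. The quotient $C^r_y(z)$ is the Cauchy integral of $W^{r-1}_y/Q_y^{n_r}$ over a large fixed circle. By induction and Cauchy's estimates in $y$, its derivatives are $O(\eta^{-3|\beta|})$, as are those of $\chi_r$.

Choose $\rho,b$ with $|\rho-\mu|\lesssim\xi^2$ and $|z-b|\lesssim\xi$. Since $2r\le m$, every polynomial $p$ of degree at most $r$ satisfies

$$|p(z)|\lesssim\|p\|_\rho+\xi\|p\|\lesssim\|p\|_\mu+\xi\|p\|.$$

For complex $y$ with $|y-y^*|\le d_r(y^*)$, this and (10) give $|Q_y(z)|\lesssim d_r(y^*)/\eta+\xi\lesssim\xi$. By Cauchy's estimates, the derivatives of $Q_y(z)^{n_r}$ at $y^*$ are $O(\xi^{n_r}d_r^{-|\beta|})$. Leibniz's rule completes the proof. □

*Proof of Proposition 4.3.* Let $F=F_1+\dots+F_H$. Suppose that $\nu\in X$ has exactly $r$ atoms. Then $\chi_r(\nu)=1$, and $\chi_j(\nu)=0$ for $j>r$. So $W^H_\nu=f-\sum_j\chi_j(\nu)R^j_\nu$ is divisible by $Q_\nu$, which vanishes on the atoms. Integrating gives $F(\nu)=\int f\,d\nu$.

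It remains to show that each $F_r$ is $C^k$ across $X_{r-1}$. Near $y^*\in D_r$, Hermite's remainder formula reads

$$R^r_y(z)=\frac1{2\pi i}\oint_\Gamma W^{r-1}_y(\zeta)\,J_y(\zeta,z)\,d\zeta,\qquad J_y(\zeta,z)=\frac{1-\big(Q_y(z)/Q_y(\zeta)\big)^{n_r}}{\zeta-z}.$$

By (11), the polynomial $J_y(\zeta,\cdot)$ has coefficients $O(\eta^{-2n_r})$, and its values at the nodes are $O(\eta^{-1})$. Writing $y=\mu+(y-\mu)$ and using $n_r\ge2$, we obtain

$$|\langle y,J_y(\zeta,\cdot)\rangle|\lesssim\eta^{-1}+\eta^{3-2n_r}\lesssim\eta^{3-2n_r}.$$

This holds on a complex ball of radius $c\eta^3$, so each derivative in $y$ costs a factor $\eta^{-3}$. The length of $\Gamma$ is $O(\eta)$, and $\xi_{r-1}(y^*,\zeta)\lesssim\eta$ on $\Gamma$. Lemma 4.5 now gives

$$\|\partial^\beta F_r(y^*)\|\lesssim\eta^{1+n_{r-1}+3-2n_r-3|\beta|}=\eta^{3k+1-3|\beta|}.$$

For $r\geq2$ we have $\eta^2\le\operatorname{dist}(y^*,X_{r-1})$. So the derivatives of order less than $k$ are $O(\operatorname{dist}^2)$, and those of order $k$ are $O(\operatorname{dist}^{1/2})$. Hence $F_r$ is $C^k$. □

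*Proof of Theorem 4.1.* The lower bound follows from Lemma 4.2. For the upper bound, apply Proposition 4.3 to $f(z)=e^{zx-z^2/2}\in L^s(\phi)$ with $s$ large. Then $\phi F(\nu)=p_\nu$ on $X$.

The Hermite polynomials satisfy $\int\mathrm{He}_j\,f(z)\,\phi\,dx=z^j$. By adding to $F(y)$ a combination of $\mathrm{He}_0,\dots,\mathrm{He}_m$ whose coefficients are $C^k$ and vanish on $X$, we may arrange that

$$\int\mathrm{He}_j\,F(y)\,\phi\,dx=\langle y,z^j\rangle,\qquad 0\le j\le m.$$

Let $E=e^{|x|+1/2}$, so that $EF\ge1$ on $X$. Let $\bar p_y$ be the density proportional to $\phi\,\psi(EF(y))/E$. It has the required smoothness by (4). At points of $X$, it has the same value and first derivatives as $\phi F(y)$. So the map $y\mapsto(\int\mathrm{He}_j\,\bar p_y\,dx)_{j=1}^m$ agrees with the identity to first order on the compact set $X$. It is therefore an injective immersion on a neighborhood of $X$, and there $\bar p_y$ is regular. □
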